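# Sharp Bias Bounds for Distributed Principal Subspace Estimation via Randomized Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Scaglione and Manton decentralize Oja's rule and its subspace version by replacing inner products with gossip averages. They bound the orthonormality error of the mean ordinary differential equation (ODE) by $O(N^{3/2}\mu)$, where $N$ is the number of sensors and $\mu$ is the second eigenvalue of the expected averaging matrix of one sampling period. This paper determines how far that bound can be improved. Fix the subspace dimension and a bound on the ratio of the largest covariance eigenvalue to the eigengap, and start the ODE at the true subspace. The worst bias over networks and covariances, capped at one, has order $\min\{1,N\mu\}$ for synchronous consensus with positive semidefinite weights, but order $\min\{1,N\mu+N^2\mu^{3/2}\}$ for randomized pairwise averaging. The exponent $3/2$ thus improves to $1$ and $4/3$, respectively, and no further. With pairwise averaging, every network needs asymptotically at least $\frac43N\ln N$ exchanges per sample for its worst-case bias to vanish, and the complete graph attains this constant. The main tool is a sharp bound on every integer moment of the entries of a product of random gossip matrices, valid on all connected weighted graphs.

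**Index Terms**—Averaging process, lower bounds, Oja's rule, randomized gossip, spectral gap, subspace estimation.

## I. INTRODUCTION

Many array processing tasks require the span of the $p$ leading eigenvectors of a covariance matrix $R=\mathbb E[rr^H]$. In a sensor network, each coordinate of $r\in\mathbb C^N$ is observed at a different node. Li, Scaglione and Manton [1] observed that Oja's rule [2], and a subspace version derived from the cost function in [3], couple the nodes only through inner products. Their algorithms estimate these inner products by gossiping between consecutive samples. Gossiping stops before consensus is reached, and this biases the estimate.

### A. Problem Statement

Let $\Phi$ be the product of the averaging matrices used in one sampling period, and let $\mu$ be the second largest eigenvalue of $\mathbb E\Phi$. For synchronous consensus, [1] gives errors of order $N\mu$ for the principal eigenvector (Lemmas 4.1 and 4.2) and an orthonormality error $O(N^{3/2}\mu)$ for the subspace (Lemma 5.1). Randomized gossiping is then treated by matching the values of $\mu$ in the two schemes [1, eq. (32) and Lemma 6.1].

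We ask for the smallest bias bound in terms of $N$ and $\mu$, and for the least number of exchanges that makes the bias vanish. The updates are quadratic in $\Phi$, so their mean is not determined by $\mathbb E\Phi$. As a result, the two schemes have different answers.

### B. Previous Works

The effect of a finite number of consensus steps has been analyzed for decentralized orthogonal iteration [4], [5] and for the decentralized power method [6]. Those are batch methods. For the adaptive rules of [1], the quantities that matter are moments of individual entries of $A=N\Phi$.

Randomized gossiping is known in probability as the averaging process. The mean-square contraction of Boyd *et al.* [7] and Aldous and Lanoue [8] gives $\mathbb E(a_{ij}-1)^2\le N(N-1)\mu$. Moments of order $k$ are governed by a system of $k$ particles [8], [9], and Quattropani and Sau [9] proved that its spectral gap does not depend on $k$. This gives $\mathbb Ea_{ij}^k\le1+N^k\mu$. To our knowledge, these are the closest earlier bounds in terms of $N$ and $\mu$ on arbitrary graphs. They control the $k$th moment once $\ln(1/\mu)\ge k\ln N$.

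Finer results are available on particular graphs. They include $L^1$ or $L^2$ cutoff on complete graphs [10], hypercubes and complete bipartite graphs [11] and random regular graphs [12], as well as pointwise gradient estimates on tori [13].

### C. Main Results

We show that $k\ln N$ above can be replaced by $k\ln N/(2-2^{1-k})$ on every connected weighted graph, and that this constant is optimal for each integer $k\ge2$. For $k=2$, the complete graph is exactly extremal among all networks with the same $N$ and $\mu$. The proofs use the theorem of Caputo, Liggett and Richthammer [14] on the interchange process.

We then show that one second moment determines the worst-case bias on each network, up to constants depending on $p$ and the relative eigengap. This gives the following orders, with errors capped at one.

| Scheme | Orthonormality bound from [1] | Sharp order | Best bound linear in $\mu$ |
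|---|---|---|---|
| Synchronous | $N^{3/2}\mu$ | $N\mu$ | $N\mu$ |
| Randomized | $N^{3/2}\mu$, by matching $\mu$ | $N\mu+N^2\mu^{3/2}$ | $N^{4/3}\mu$ |

The additional term affects the direction of the estimate as well as its length. We give an example in which $N\mu\to0$ while the estimate becomes orthogonal to the principal eigenvector. As in [1], all statements about bias refer to the mean ODE.

### Notation and Outline

Throughout, $N\ge3$ and $1\le p<N$. We write $e_i$ for the coordinate vectors, $J=\mathbf 1\mathbf 1^T/N$, $U_i$ for the $i$th row of $U$, $\odot$ for the entrywise product, and $x_+=\max\{x,0\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Section II describes the model, and Section III bounds the moments of the gossip weights. Section IV determines the bias. Section V gives lower bounds on the number of exchanges, and Section VI evaluates an example. The longer proofs are in the appendices.

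## II. PROBLEM SETUP

*Assumption 1:* The data have zero mean and covariance $R$, and are independent of $\Phi$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ of $R$ satisfy $\Delta:=\lambda_p-\lambda_{p+1}>0$ and $\lambda_1\le\kappa\Delta$, for a given $\kappa\ge1$.

Let $U_s$ hold $p$ orthonormal leading eigenvectors. The distance of $U\in\mathbb C^{N\times p}$ from the set of correct answers is
$$\operatorname{dist}(U)=\min_{Q\text{ unitary}}\|U-U_sQ\|_F .$$

### A. Data Fusion Schemes

In the *synchronous scheme*, $\Phi=W^K$ for a symmetric doubly stochastic $W$. We take $W^K$ positive semidefinite, which is automatic for even $K$, so that $\mu$ controls all its nontrivial eigenvalues.

In the *randomized scheme*, each pair $e=\{i,j\}$ has an independent Poisson clock with rate $c_e\ge0$ per sampling period. The pairs of positive rate form a connected graph. When the clock of $e$ ticks, the state is multiplied by
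$$W_e=\tfrac12(I+S_e),$$
where $S_e$ swaps coordinates $i$ and $j$. The protocol of [1, Sec. VI], including link failures, is the case $c_{ij}=(1-P_f)\rho T_s(P_{ij}+P_{ji})/N$. The expected number of exchanges per sample is $m=\sum_ec_e$.

Let $\Phi(s)$ be the product of the matrices applied up to time $s$, so that $\Phi=\Phi(1)$. Conditioning on the number of ticks gives
$$\mathbb E\,\Phi(s)^{\otimes k}=e^{-sL_k},\qquad L_k=\sum_ec_e\big(I-W_e^{\otimes k}\big).\tag{1}$$
Hence $\mu=e^{-\tau}$, where $\tau$ is the smallest nonzero eigenvalue of $L_1$. The *complete graph* always carries equal rates, so it has $\tau=m/(N-1)$.

Both schemes satisfy the following condition.

*Assumption 2:* $\Phi$ is doubly stochastic, and $\mathbb E[\Phi\otimes\Phi]$ is symmetric and positive semidefinite.

In particular, $\mathbb E\Phi$ is positive semidefinite, and the entries of $A=N\Phi$ satisfy
$$1\le\mathbb Ea_{ii}\le\nu:=1+(N-1)\mu .\tag{2}$$

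### B. The Algorithms and Their Mean ODEs

Using the exchanges of one period, node $i$ obtains
$$z_i=\sum_ja_{ij}r_j^*U_j,\qquad G_i=\sum_ja_{ij}U_j^HU_j .$$
Algorithm 1 of [1] has $p=1$ and moves $u_i$ in the direction $d_i=r_iz_i-u_i|z_i|^2$. Algorithm 2 moves $U_i$ in the direction $2r_iz_i-r_iz_iG_i-U_iz_i^Hz_i$. Taking expectations gives the respective ODEs
$$\dot u_i=\sum_j\mathbb E[a_{ij}]R_{ij}u_j-\sum_{j,k}\mathbb E[a_{ij}a_{ik}]R_{jk}\,u_iu_j^*u_k,\tag{3}$$
$$\dot U_i=2\sum_j\mathbb E[a_{ij}]R_{ij}U_j-\sum_{j,k}\mathbb E[a_{ij}a_{ik}]\big(R_{ij}U_jU_k^HU_k+R_{jk}U_iU_j^HU_k\big).\tag{4}$$
For deterministic $\Phi$, these are the ODEs studied in [1]. Their bias will be governed by
$$\varepsilon=\max_i\mathbb E\,a_{ii}^2-1\ \ge0 .\tag{5}$$

## III. MOMENTS OF THE RANDOMIZED GOSSIP WEIGHTS

Since $W_e$ is an orthogonal projection, $\xi(s)=\Phi(s)v$ satisfies $\frac d{ds}\mathbb E\|\xi\|^2=-\mathbb E\,\xi^TL_1\xi$. This gives the known contraction [7], [8]
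$$\mathbb E\|\Phi(s)v\|^2\le e^{-\tau s}\|v\|^2\qquad(v\perp\mathbf 1),\tag{6}$$
with equality on the complete graph. To control individual entries we use the following result.

*Theorem 3.1 (Caputo, Liggett and Richthammer [14]):* Let $\lambda_*$ be the smallest nonzero eigenvalue of the Laplacian $\sum_ec_e(I-S_e)$ of a connected weighted graph. Let $\pi$ be a finite-dimensional orthogonal representation of the symmetric group on its vertices, and let $\Pi$ be the orthogonal projection onto the invariant vectors. Identifying $e$ with a transposition,
$$\sum_ec_e\big(I-\pi(e)\big)\succeq\lambda_*(I-\Pi).$$

The theorem is proved in [14] for the regular representation. The form above follows because every irreducible representation occurs in the regular one. In our normalization, $\lambda_*=2\tau$.

For $\Gamma\subseteq\{1,\dots,k\}$, let a permutation of the nodes act on $(\mathbb R^N)^{\otimes k}$ simultaneously in the factors indexed by $\Gamma$, and trivially in the others. Denote this representation by $\pi_\Gamma$ and the projection onto its invariant vectors by $\Pi_\Gamma$. Put
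$$\theta_k=2-2^{1-k}.$$

*Lemma 3.1:* In the randomized scheme,
$$L_k\succeq\theta_k\tau I-2^{1-k}\tau\sum_{\Gamma\ne\emptyset}\Pi_\Gamma .$$

*Proof:* Expanding the tensor power gives $W_e^{\otimes k}=2^{-k}\sum_\Gamma\pi_\Gamma(e)$. Apply Theorem 3.1 to each of the $2^k-1$ nonempty sets $\Gamma$. ∎

Thus a moment tensor decays at rate $\theta_k\tau$, faster than the spectral gap $\tau$, for as long as its projections $\Pi_\Gamma$ are comparatively small. The next two theorems come from controlling those projections.

*Theorem 3.2 (The complete graph is extremal):* In the randomized scheme, for all $i,j$,
$$\mathbb E(a_{ij}-1)^2\le(N-1)\mu+(N-1)(N-2)\mu^{3/2}.\tag{7}$$
Consequently,
$$\varepsilon\le3(N-1)\mu+(N-1)(N-2)\mu^{3/2}.\tag{8}$$
On the complete graph, equality holds in (7) for $i=j$ and in (8).

*Proof:* See Appendix A-A. ∎

*Theorem 3.3 (All integer moments):* For each integer $k\ge2$ there is a constant $C_k$ such that, in the randomized scheme on any connected network and for all $i,j$,
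$$\big(\mathbb Ea_{ij}^k\big)^{1/k}\le y+C_k\big(1+y^{1-1/k}\big),\qquad y=N\mu^{\theta_k/k}.\tag{9}$$

*Proof:* See Appendix A-B. ∎

The matching lower bound follows a piece of mass through repeated halvings, an idea used in [10].

*Lemma 3.2:* In the randomized scheme, on any network,
$$\max_i\mathbb Ea_{ii}^k\ge N^ke^{-\theta_km/N}.\tag{10}$$

*Proof:* Some node $i$ takes part in a Poisson number $n$ of exchanges with mean at most $2m/N$. All the matrices are nonnegative, so $\Phi_{ii}$ is at least the product of their $(i,i)$ entries, which is $2^{-n}$. Finally, $\mathbb E2^{-kn}\ge\exp(-(1-2^{-k})2m/N)$. ∎

On the complete graph $m/N\le\tau$, so $(\mathbb Ea_{ii}^k)^{1/k}\ge\max\{1,y\}$. Both the exponent $\theta_k/k$ and the coefficient of $y$ in (9) are therefore optimal.

## IV. STABILITY ANALYSIS AND SHARP BIAS

*Theorem 4.1 (Bias on a given network):* Let Assumption 2 hold, and consider (3) or (4).

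1. If Assumption 1 holds, $\varepsilon\le1/(2000p\kappa^2)$ and $\operatorname{dist}(U(0))<1/(16\kappa)$, then the solution exists for all $t\ge0$, and
$$\limsup_{t\to\infty}\operatorname{dist}(U)\le104p\kappa\varepsilon,\qquad\limsup_{t\to\infty}\|I-U^HU\|_F\le312p\kappa\varepsilon .$$
2. There are a covariance with $\lambda_1=\Delta$ and a solution with $\operatorname{dist}(U(0))=0$ for which both errors converge to limits of at least $\frac17\min\{1,\varepsilon\}$.

*Proof:* See Appendix B. ∎

Define the *worst-case bias* of a network as
$$B=\sup\ \min\Big\{1,\ \limsup_{t\to\infty}\operatorname{dist}(U(t))\Big\}.$$
The supremum is over all $R$ satisfying Assumption 1 and all solutions with $\operatorname{dist}(U(0))=0$. A solution that escapes in finite time counts as $1$. Theorem 4.1 gives
$$\tfrac17\min\{1,\varepsilon\}\le B\le2000p\kappa^2\min\{1,\varepsilon\}.\tag{11}$$
The same inequalities, and hence all statements about $B$ below, hold if $\|I-U^HU\|_F$ is used as the error.

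*Corollary 4.1 (Sharp orders):* Fix $p$ and $\kappa$. Uniformly in $N$ and $\mu\in(0,1)$, the supremum of $B$ over networks with these values is

- $\Theta(\min\{1,N\mu\})$ in the synchronous scheme;
- $\Theta(\min\{1,N\mu+N^2\mu^{3/2}\})$ in the randomized scheme.

In particular, $B=O(N\mu)$ and $B=O(N^{4/3}\mu)$, respectively, and neither exponent of $N$ can be lowered.

*Proof:* In the synchronous scheme, (2) gives $\varepsilon\le\nu^2-1$, with equality for $W=J+\mu^{1/K}(I-J)$. In the randomized scheme, use Theorem 3.2. Now apply (11). For the last statement, note that $\min\{1,N^2\mu^{3/2}\}\le N^{4/3}\mu$, and that the two suprema stay bounded away from zero at $\mu=N^{-1}$ and $\mu=N^{-4/3}$, respectively. ∎

## V. LOWER BOUNDS ON THE NUMBER OF EXCHANGES

This section concerns the randomized scheme, with $p$ and $\kappa$ fixed.

### A. Threshold for the Bias

*Corollary 5.1:* If $m\le N(\frac43\ln N-1)$, then $B\ge1/7$, whatever the graph and the rates. If $\tau-\frac43\ln N\to\infty$ along a sequence of networks, then $B\to0$. On complete graphs with $N\to\infty$,
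$$B\to0\quad\Longleftrightarrow\quad m/N-\tfrac43\ln N\to\infty .$$

*Proof:* In the first case, (10) gives $1+\varepsilon\ge e^{3/2}>2$. The other statements follow from (8) and its equality case. In each case apply (11). ∎

### B. Loss of the Principal Direction

The example behind Theorem 4.1 has the correct span and the wrong normalization. The next one loses the direction. It consists of white noise and a source heard at one sensor.

*Theorem 5.1:* Let $i$ attain the maximum in (5), and let $R=I+e_ie_i^T$. Start (3) from any vector with no zero entry, such as the vector $\mathbf 1/\sqrt N$ prescribed in [1]. The solution converges to a nonzero vector. Let $\psi\in[0,\pi/2]$ be its angle with the principal eigenvector $e_i$.

1. On every connected network,
$$\cos^2\psi\le\frac{2\nu^2}{1+\varepsilon}\le2\nu^2N^{-2}e^{3m/(2N)}.$$
2. On the complete graph, with $\chi=\mathbb Ea_{11}^2/\mathbb Ea_{12}^2-1$,
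$$\tan^2\psi=\frac{2(N-1)(\chi-1)_+}{N+2\chi-1}.\tag{12}$$
If $m=N(\frac43\ln N+\omega)$ with $\omega$ fixed, then $\tan^2\psi\to2(e^{-3\omega/2}-1)_+$ as $N\to\infty$.

*Proof:* See Appendix C-A. ∎

Consider the complete graph with $m=\sigma N\ln N$ and $1<\sigma<4/3$. Here $N\mu\to0$, so matching $\mu$ in [1, Lemma 4.2] would predict a vanishing error. In fact $\psi\to\pi/2$.

### C. Threshold for the Update Noise

Fourth moments give a second threshold, which governs the size of the random update $d=(d_1,\dots,d_N)^T$ of Algorithm 1.

*Corollary 5.2:* Suppose $\mathbb E\|r\|^4<\infty$. If $\tau\ge\frac{32}{15}\ln N$, then $\mathbb E\|d\|^2\le C\,\mathbb E\|r\|^4$ for every fixed $u$ with $\|u\|\le2$, where $C$ is an absolute constant. Conversely, on every network with $\varepsilon\le1$, there are rank-one data and a nonzero equilibrium of (3) at which
$$\mathbb E\|d\|^2\ge\Big(\tfrac1{16}N^4e^{-15m/(8N)}-2\Big)\mathbb E\|r\|^4 .$$

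*Proof:* See Appendix C-B. ∎

Thus, on the complete graph with $m=\sigma N\ln N$ and $4/3<\sigma<32/15$, the bias vanishes while the worst-case normalized variance of the update diverges.

### D. Other Mixing Weights

One may try to save exchanges by using $W_e=(1-\alpha)I+\alpha S_e$ with a common weight $\alpha\in(0,1)$. Identity (1) and Assumption 2 still hold, and therefore so does (11).

*Theorem 5.2:* Let $m=\sigma N\ln N$ with $\sigma>0$ fixed. If $\sigma<9/8$, then $B\ge1/7$ for all large $N$, whatever the graph, the rates and $\alpha$. If $\sigma>9/8$, then $B\to0$ on the complete graph with $\alpha=2/3$.

*Proof:* See Appendix C-C. ∎

## VI. NUMERICAL EXAMPLE

We evaluate the formulas above for $R=I+e_1e_1^T$ on the complete graph, with $N=10^4$ and $\mu=10^{-5}$. Randomized pairwise averaging then uses $m\approx1.15\times10^5$ exchanges per sample, about 6% fewer than $\frac43N\ln N$. We get $\varepsilon\approx3.46$ and $\chi\approx3.06$, so (12) gives $\psi\approx64^\circ$.

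The proof of (12) also applies to the synchronous scheme $\Phi=J+\mu(I-J)$, which has exactly the same expected averaging matrix. There $\chi\approx0.21$ and $\psi=0$.

## VII. CONCLUSION

For fixed $p$ and $\kappa$, the worst-case bias of the mean ODEs of [1] is determined on every network by the largest second moment of the weight that a node gives to its own data. The optimal exponent of $N$ is $1$ for synchronous consensus and $4/3$ for randomized pairwise averaging, so the two schemes cannot be identified through their expected matrices. The lower bounds concern these algorithms, and they use principal eigenvectors concentrated on single sensors. Signals spread evenly over the network may require fewer exchanges. We have not optimized the dependence on $p$ and $\kappa$.

## APPENDIX A

### A. Proof of Theorem 3.2

Let $v_i=e_i-\mathbf 1/N$, so that $a_{ij}-1=Nv_i^T\Phi v_j$ and $\|v_i\|^2=b:=1-1/N$. Identify tensors of order two with matrices, and set
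$$F_i(s)=e^{-sL_2}(v_iv_i^T)=\mathbb E\big[\Phi(s)v_iv_i^T\Phi(s)^T\big].$$
Since $L_2$ is symmetric,
$$\mathbb E(a_{ij}-1)^2=N^2\big\langle F_i(\tfrac12),F_j(\tfrac12)\big\rangle\le N^2\max_l\|F_l(\tfrac12)\|_F^2.\tag{13}$$

Fix $l$ and write $F=F_l(s)$. Its row and column sums vanish, so $\Pi_{\{1\}}F=\Pi_{\{2\}}F=0$. The matrices invariant under simultaneous permutation of rows and columns are spanned by $J$ and $I-J$. Hence
$$\Pi_{\{1,2\}}F=\frac{\operatorname{tr}F}{N-1}(I-J).$$
By (6), $0\le\operatorname{tr}F\le be^{-\tau s}$. For $h(s)=\|F\|_F^2$, Lemma 3.1 now gives
$$h'=-2\langle F,L_2F\rangle\le-3\tau h+\frac{\tau b^2e^{-2\tau s}}{N-1},\qquad h(0)=b^2 .$$
Multiplying by $e^{3\tau s}$ and integrating,
$$h(s)\le\frac{b^2}{N-1}\Big(e^{-2\tau s}+(N-2)e^{-3\tau s}\Big).$$
With (13), this proves (7). Inequality (8) follows from (2) and $a^2-1=(a-1)^2+2(a-1)$.

We compute the equality case for a general weight $\alpha$, for later use. Let every rate equal $\eta/N$, where $\eta=2m/(N-1)$. Put $\xi=\Phi(s)v_i$, $q_j=\mathbb E\xi_j^2$ and $q=\sum_jq_j$. Since $\sum_l\xi_l=0$,
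$$q_j'=\frac\eta N\sum_{l\ne j}\Big(\mathbb E\big((1-\alpha)\xi_j+\alpha\xi_l\big)^2-q_j\Big)=-\alpha(2-\alpha)\eta q_j+\frac{\alpha^2\eta}Nq .$$
Summing over $j$ gives $q'=-2\alpha(1-\alpha)\eta q$. Solving with $q(0)=b$ and $q_i(0)=b^2$ yields
$$\mathbb E(a_{ii}-1)^2=(N-1)e^{-2\alpha(1-\alpha)\eta}+(N-1)(N-2)e^{-\alpha(2-\alpha)\eta}.\tag{14}$$
Also $L_1=\alpha\eta(I-J)$, so
$$\mathbb Ea_{ii}-1=(N-1)e^{-\alpha\eta}.\tag{15}$$
For $\alpha=1/2$ we have $\eta=2\tau$, which gives equality in (7) and (8). ∎

### B. Proof of Theorem 3.3

In this proof only, norms and inner products use the uniform *probability* measure on the nodes, or on tuples of nodes. Constants $C$ depend only on $k$.

Fix $i$ and put $\varphi(s)=N\Phi(s)e_i$, so that $\varphi\ge0$ and $\|\varphi\|_1=1$. Define
$$F_i(s)=\mathbb E\,\varphi(s)^{\otimes k},\qquad X(s)=\|F_i(s)\|_2^{2/k}.$$
Then $X(0)=N$ and $X\ge1$. By (1), $\mathbb Ea_{ij}^k=\langle F_i(\frac12),F_j(\frac12)\rangle$. It therefore suffices to bound $X(\frac12)$ by the right side of (9), for each $i$.

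Jensen's inequality for the probability weights $\varphi_j/N$ gives
$$\|\varphi\|_q^q\le\big(\|\varphi\|_k^k\big)^{(q-1)/(k-1)},\qquad1\le q\le k.\tag{16}$$

*Step 1: Decay of $M(s)=\mathbb E\|\varphi(s)\|_k^k$.* For $u,v\ge0$,
$$u^k+v^k-2\Big(\frac{u+v}2\Big)^k\ge\Big(1-\frac1k\Big)\big(u^{k/2}-v^{k/2}\big)^2.\tag{17}$$
By homogeneity, symmetry and continuity, it is enough to check $u=e^t$, $v=e^{-t}$ with $t\ge0$. Then (17) reads $\cosh^kt\le1+(\cosh kt-1)/k$. The two sides agree at $t=0$. Their derivatives satisfy $k\cosh^{k-1}t\,\sinh t\le\sinh kt$, by the binomial expansion of
$$2\sinh kt=(\cosh t+\sinh t)^k-(\cosh t-\sinh t)^k .$$

Apply (17) to each edge. Then use the Poincaré inequality $N^{-1}\sum_{\{j,l\}}c_{jl}(g_j-g_l)^2\ge2\tau\operatorname{Var}(g)$ with $g=\varphi^{k/2}$, followed by (16) with $q=k/2$ and Jensen's inequality. The result is
$$M'\le-2\tau\Big(1-\frac1k\Big)\mathbb E\Big[\|\varphi\|_k^k-\|\varphi\|_{k/2}^k\Big]\le-2\tau\Big(1-\frac1k\Big)\Big(M-M^{\frac{k-2}{k-1}}\Big).$$
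Thus $w=M^{1/(k-1)}$ satisfies $w'\le-(2\tau/k)(w-1)$ with $w(0)=N$, and
$$M(s)\le\big(1+Ne^{-2\tau s/k}\big)^{k-1}.\tag{18}$$

*Step 2: The invariant projections.* Let $1\le\ell\le k$, and let $\Pi$ average a function of $\ell$ nodes over the orbits of simultaneous permutations. An orbit $O$ is specified by which coordinates coincide, that is, by a partition of $\{1,\dots,\ell\}$ into $n\le N$ blocks. Call the block sizes $\ell_1,\dots,\ell_n$. Then
$$|O|=N(N-1)\cdots(N-n+1)\ge N^n\frac{n!}{n^n}\ge e^{-k}N^n .$$
Because $\varphi\ge0$, the sum of $\varphi^{\otimes\ell}$ over $O$ is at most $\prod_jN\|\varphi\|_{\ell_j}^{\ell_j}$. Therefore
$$\|\Pi\varphi^{\otimes\ell}\|_2^2=N^{-\ell}\sum_O\frac{\big(\sum_{x\in O}\varphi^{\otimes\ell}(x)\big)^2}{|O|}\le e^k\sum_O\prod_{j=1}^nN^{1-\ell_j}\|\varphi\|_{\ell_j}^{2\ell_j}.$$
Put $\zeta=\max\{1,N^{-1/2}\|\varphi\|_k^{k/(k-1)}\}$. By (16), each product is at most $\zeta^{2(\ell-n)}$. The number of orbits is bounded in terms of $k$, so
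$$\|\Pi\varphi^{\otimes\ell}\|_2\le C\zeta^{\ell-1}.$$

Let $(\tilde\varphi,\tilde\zeta)$ be an independent copy of $(\varphi,\zeta)$, and note that $X^k=\mathbb E\langle\varphi,\tilde\varphi\rangle^k$. For $|\Gamma|=\ell$,
$$\begin{aligned}\|\Pi_\Gamma F_i\|_2^2&=\mathbb E\Big[\langle\Pi\varphi^{\otimes\ell},\Pi\tilde\varphi^{\otimes\ell}\rangle\langle\varphi,\tilde\varphi\rangle^{k-\ell}\Big]\\&\le C\,\mathbb E\Big[(\zeta\tilde\zeta)^{\ell-1}\langle\varphi,\tilde\varphi\rangle^{k-\ell}\Big]\le C\big(\mathbb E\zeta^{k-1}\big)^{2\ell/k}X^{k-\ell}.\end{aligned}$$
The last step uses Hölder's inequality, $\zeta\ge1$ and $(\ell-1)k/\ell\le k-1$.

Define
$$\beta=2\theta_k\tau/k,\qquad Y(s)=Ne^{-\beta s},\qquad Z=1+Y^{1-1/k}.$$
By (18) and $\theta_k\le2$,
$$\mathbb E\zeta^{k-1}\le1+N^{-(k-1)/2}M\le1+(1+Y^{1/2})^{k-1}\le CZ^{k/2}.$$
We conclude that
$$\|\Pi_\Gamma F_i\|_2^2\le CZ^\ell X^{k-\ell}.\tag{19}$$

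*Step 3: Comparison.* Since $(X^k)'=-2\langle F_i,L_kF_i\rangle$, Lemma 3.1 and (19) give
$$X'\le-\beta X+C\beta\sum_{\ell=1}^kZ^\ell X^{1-\ell}.$$
Hence there is $C_0\ge1$, depending only on $k$, such that $X'\le-\beta X+C_0\beta Z$ whenever $X\ge Z$.

The function $\bar X=Y+kC_0Z$ satisfies $\bar X\ge Z$, $\bar X(0)\ge X(0)$ and
$$\bar X'+\beta\bar X=kC_0\beta\big(1+Y^{1-1/k}/k\big)\ge C_0\beta Z .$$
So $X-\bar X$ is decreasing wherever it is positive, and it can never become positive. Since $Y(\frac12)=y$, this proves (9) with $C_k=kC_0$. ∎

## APPENDIX B

### A. Proof of Theorem 4.1, Part 1

Write $g$ for the vector field in (3) or (4). Write $f$ for its centralized version, in which every $a_{ij}$ equals $1$.

*Step 1: Size of the perturbation.* The matrix $T=\mathbb E[\Phi\otimes\Phi]-J\otimes J$ is positive semidefinite. Put $w_{jk}=NT^{1/2}(e_j\otimes e_k)$. Then
$$t_{ijk}:=\mathbb E[a_{ij}a_{ik}]-1=\langle w_{ii},w_{jk}\rangle,\qquad\|w_{jk}\|^2=\mathbb E[a_{jj}a_{kk}]-1\le\varepsilon .$$
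Since $\sum_ka_{ik}=N$, we also have
$$x_{ij}:=\mathbb Ea_{ij}-1=\Big\langle w_{ii},\frac1N\sum_kw_{jk}\Big\rangle .$$

We use Schur's bound [15, Sec. 5.5]: if $M_{ij}=\langle\xi_i,\eta_j\rangle$, then $\|M\odot R\|\le\max_i\|\xi_i\|\max_j\|\eta_j\|\,\|R\|$. It gives
$$\|(x_{ij})_{ij}\odot R\|\le\varepsilon\lambda_1,\qquad\|(t_{ijk})_{ij}\odot R\|\le\varepsilon\lambda_1\quad\text{for each }k .$$
For fixed $i$, write
$$t_{ijk}=\mathbb E[(a_{ij}-1)(a_{ik}-1)]+x_{ij}+x_{ik}.$$
The first term is a Gram matrix in $(j,k)$, with diagonal entries $t_{ijj}-2x_{ij}\le3\varepsilon$. Hence $\|(t_{ijk})_{jk}\odot R\|\le5\varepsilon\lambda_1$.

For (4), the difference $g-f$ consists, up to sign, of three terms:

- the matrix $2((x_{ij})_{ij}\odot R)U$;
- the matrix $\sum_k((t_{ijk})_{ij}\odot R)\,U\,U_k^HU_k$;
- the matrix whose $i$th row is $U_iU^H((t_{ijk})_{jk}\odot R)U$.

For (3), the first term is halved and the second is absent. If $\operatorname{dist}(U)\le1$, then $\|U\|\le2$ and $\|U\|_F\le2\sqrt p$. In both cases,
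$$\|g(U)-f(U)\|_F\le\varepsilon\lambda_1\big(2\|U\|_F+\|U\|\|U\|_F^2+5\|U\|^2\|U\|_F\big)\le52p\varepsilon\lambda_1.\tag{20}$$

*Step 2: Contraction of the centralized flow.* Let $\delta=\operatorname{dist}(U)\le1$. Since $f(UQ)=f(U)Q$ for unitary $Q$, we may assume that the distance is attained at $Q=I$. Write
$$E=U-U_s=U_sS+U_nV,$$
where $U_n$ holds the remaining eigenvectors. First-order optimality of $Q=I$ makes $S$ Hermitian.

Let $\Lambda_s$ and $\Lambda_n$ be the corresponding diagonal matrices of eigenvalues. We have $f(U_s)=0$, and the linear part of $f(U_s+E)$ for (4) is
$$-2U_s(\Lambda_sS+S\Lambda_s)+U_n(\Lambda_nV-V\Lambda_s).$$
For (3), the first term is replaced by $-2U_sS\Lambda_s$. Each of the at most two cubic terms of $f$ leaves a remainder of norm at most $\lambda_1(3\delta^2+\delta^3)$. Using $\lambda_p\ge\Delta$,
$$\operatorname{Re}\langle E,f(U)\rangle\le-\Delta\delta^2+8\lambda_1\delta^3.\tag{21}$$

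*Step 3: Conclusion.* Holding the minimizing $Q$ fixed bounds the upper right derivative of $\delta^2$. For $\delta\le1/(16\kappa)$, (20) and (21) give
$$D^+\delta^2\le-\Delta\delta^2+104p\kappa\varepsilon\Delta\delta\le-\frac\Delta2\Big(\delta^2-(104p\kappa\varepsilon)^2\Big).$$
Both $\delta(0)$ and $104p\kappa\varepsilon$ are smaller than $1/(16\kappa)$. The solution therefore remains in this bounded region, and $\limsup\delta\le104p\kappa\varepsilon$. Finally, $\|I-U^HU\|_F\le2\delta+\delta^2\le3\delta$. ∎

### B. Proof of Theorem 4.1, Part 2

Label the nodes so that node $1$ attains the maximum in (5). Take $R=\sum_{j\le p}e_je_j^T$ and $U(0)=[e_1,\dots,e_p]$. Substitution shows that the solution of (4) is $U=[y_1e_1,\dots,y_pe_p]$, where
$$\dot y_j=2y_j\big(\mathbb Ea_{jj}-y_j^2\,\mathbb Ea_{jj}^2\big),\qquad y_j(0)=1 .$$
For (3), the factor $2$ is absent. Each $y_j$ converges, and
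$$y_1^2\to\frac{\mathbb Ea_{11}}{\mathbb Ea_{11}^2}\le(1+\varepsilon)^{-1/2}.$$
Both errors are at least $1-y_1$. By concavity,
$$1-(1+\varepsilon)^{-1/4}\ge(1-2^{-1/4})\min\{1,\varepsilon\}\ge\tfrac17\min\{1,\varepsilon\}.\qquad∎$$

## APPENDIX C

### A. Proof of Theorem 5.1

Since $R$ is diagonal, the phases of the $u_j$ are constant. The variables $x_j=R_{jj}|u_j|^2$ stay positive and obey the Lotka–Volterra system
$$\dot x_j=2x_j(b-Hx)_j,\qquad b_j=R_{jj}\mathbb Ea_{jj},\qquad H_{jk}=\mathbb Ea_{jk}^2 .$$
The matrix $H$ is a principal submatrix of $N^2e^{-L_2}$, so it is symmetric and positive definite. Let $\bar x$ maximize $b^Tx-\frac12x^THx$ over $x\ge0$. Then
$$(H\bar x)_j\ge b_j,\quad\text{with equality if }\bar x_j>0.\tag{22}$$

We use the classical Lyapunov function $V(x)=\sum_j(x_j-\bar x_j\ln x_j)$ for such systems [16]. By (22),
$$\dot V=2(x-\bar x)^T(b-Hx)\le-2(x-\bar x)^TH(x-\bar x).$$
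The function $V$ is bounded below and has bounded sublevel sets. Hence $x$ and $\dot x$ are bounded, and $\int_0^\infty\|x-\bar x\|^2dt<\infty$. It follows that $x\to\bar x$, so $u$ converges to some $\bar u$.

*Part 1.* Since $H$ has nonnegative entries, (22) gives $\bar x_i\le b_i/H_{ii}$. By (2), $|\bar u_i|^2\le\nu/(1+\varepsilon)$. By (6), the column sums of $H$ satisfy
$$\sum_jH_{jk}=N^2\,\mathbb E\|\Phi e_k\|^2\le N\nu.\tag{23}$$
Summing (22) over $j$ and using $b_j\ge1$ gives $\sum_k\bar x_k\ge1/\nu$. Hence $\|\bar u\|^2\ge1/(2\nu)$. This proves the first inequality, and (10) gives the second.

*Part 2.* On the complete graph, $H=h(\mathbf 1\mathbf 1^T+\chi I)$ with $h=\mathbb Ea_{12}^2>0$ and $\chi>0$. Also $b_j=R_{jj}\nu$. Put $w=h\sum_j\bar x_j/\nu$. Then (22) becomes
$$\bar x_j=\frac\nu{h\chi}(R_{jj}-w)_+ ,$$
and summing gives $\chi w=(2-w)_++(N-1)(1-w)_+$. This equation has a unique solution.

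If $\chi\le1$, the solution is $w=2/(1+\chi)\ge1$, and only $\bar x_i$ is nonzero. If $\chi>1$, it is $w=(N+1)/(N+\chi)$, and
$$\tan^2\psi=\frac{2(N-1)(1-w)}{2-w}.$$
Both cases agree with (12).

Now let $m=N(\frac43\ln N+\omega)$. Then $\nu\to1$, and equality in (8) gives $\varepsilon\to e^{-3\omega/2}$. Equality in (23) gives $h=(N\nu-1-\varepsilon)/(N-1)\to1$. Hence $\chi\to e^{-3\omega/2}$. ∎

### B. Proof of Corollary 5.2

Let $M_k=\max_{i,j}\mathbb Ea_{ij}^k$, so that $1\le M_2\le M_4$. By the Cauchy–Schwarz inequality, $|z_i|^2\le\|r\|^2\sum_ja_{ij}^2|u_j|^2$. Independence of $r$ and $\Phi$ then gives
$$\mathbb E\|d\|^2\le2\big(\|u\|^2M_2+\|u\|^6M_4\big)\mathbb E\|r\|^4\le136M_4\,\mathbb E\|r\|^4 .$$
Since $\theta_4/4=15/32$, Theorem 3.3 bounds $M_4$ by an absolute constant when $\tau\ge\frac{32}{15}\ln N$.

For the converse, let $i$ maximize $\mathbb Ea_{ii}^4$, write $a=a_{ii}$, and let $r$ be supported on coordinate $i$. The vector $u=ye_i$ with $y^2=\mathbb Ea/\mathbb Ea^2$ is an equilibrium of (3). Since $\varepsilon\le1$, we have $y^2\in[\frac12,1]$. At this point $d=\|r\|^2(ya-y^3a^2)e_i$, and
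$$\mathbb E(ya-y^3a^2)^2\ge\tfrac12y^6\,\mathbb Ea^4-y^2\,\mathbb Ea^2\ge\tfrac1{16}\mathbb Ea^4-2 .$$
Apply (10) with $k=4$. ∎

### C. Proof of Theorem 5.2

Suppose first that $\alpha\le2/3$. The argument of Lemma 3.2, with $\Phi_{ii}\ge(1-\alpha)^n$, gives
$$1+\varepsilon\ge N^2e^{-2\alpha(2-\alpha)m/N}\ge N^{2-16\sigma/9}.$$

Now suppose that $\alpha\ge2/3$. The matrix $(\mathbb Ea_{ij}^2)_{ij}$ is positive semidefinite, so its largest entry is $1+\varepsilon$. Its average entry is $\mathbb E\|\Phi\|_F^2=1+\mathbb E\|\Phi-J\|_F^2$. Therefore
$$\varepsilon\ge\mathbb E\|\Phi-J\|_F^2=\big\langle I-J,e^{-L_2}(I-J)\big\rangle .$$
Each $W_e$ has one eigenvalue $1-2\alpha$, and its other eigenvalues equal $1$. Hence $\langle I-J,L_2(I-J)\rangle=4\alpha(1-\alpha)m\le8m/9$. Since $\|I-J\|_F^2=N-1$, Jensen's inequality in an eigenbasis of $L_2$ gives
$$\varepsilon\ge(N-1)\exp\Big(-\frac{8m}{9(N-1)}\Big).$$

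If $\sigma<9/8$, both lower bounds tend to infinity. If $\sigma>9/8$ and $\alpha=2/3$, then (14) and (15) show that on the complete graph
$$\varepsilon\le N^{1-8\sigma/9}+N^{2-16\sigma/9}+2N^{1-4\sigma/3}\to0 .$$
Both conclusions follow from (11). ∎
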